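# When Is Reward-Free Exploration Necessary for Imitation Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitation learning (IL) with unknown transitions can be reduced to reward-free exploration. Xu, Li, Yu and Luo (2023) learn a model from $\widetilde O(H^3S^2A/\varepsilon^2)$ episodes and then match the expert's occupancy measure in that model. Here $H$ is the horizon, $S$ and $A$ count states and actions, and $\varepsilon$ is the imitation gap. This is $S$ times the cost of optimizing one reward. We determine when the extra factor is necessary for a learner that explores before it sees a deterministic expert. If the expert is described by an occupancy estimate, we prove a converse to the reduction: $\Omega(H^3S^2A/\varepsilon^2)$ episodes are needed, even for a single optimal expert. If the expert is described by state trajectories without action labels, the minimax interaction complexity at small $\varepsilon$ is $\widetilde\Theta(H^3S^{3/2}A/\varepsilon^2)$. A polynomial-time algorithm, CF-AIL, attains this rate from $\widetilde O(H^3S/\varepsilon^2)$ demonstrations, which is also optimal when tasks may have failure states.

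## 1 Introduction

Imitation learning replaces reward design by demonstrations. Behavioral cloning (BC) copies the expert's actions, while adversarial imitation learning (AIL) seeks a policy that visits the same states and actions as the expert (Ho and Ermon, 2016). AIL can need fewer demonstrations (Rajaraman et al., 2020) and can work without action labels. In exchange, it requires knowledge of the transitions.

Xu et al. (2023) supply this knowledge through reward-free exploration (RFE). The framework behind their algorithm MB-TAIL first learns a model in which every policy can be evaluated on every reward. It then matches an estimate of the expert's occupancy measure inside the model. The first stage does not depend on the expert, so it can be run once and reused. Practical methods that imitate without further interaction have the same structure (Torabi et al., 2018; Pirotta et al., 2024).

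However, RFE costs order $S^2$ episodes because it prepares for all rewards simultaneously. Preparing for one reward that is revealed later costs only order $S$. Imitation has features of both problems: there is one expert, but its value must be matched under an unknown reward. How much exploration does it take to be ready to imitate?

**Table 1.** Leading term of the minimax interaction complexity, up to logarithms.

| Revealed after exploration | Episodes | Upper bound | Lower bound |
|---|---|---|---|
| One reward | $H^3SA/\varepsilon^2$ | Li et al. (2024) | Domingues et al. (2021) |
| One expert's state trajectories | $H^3S^{3/2}A/\varepsilon^2$ | **Theorem 1** | **Theorem 2** |
| One expert's occupancy estimate | $H^3S^2A/\varepsilon^2$ | Xu et al. (2023) | **Theorem 3** |
| All rewards | $H^3S^2A/\varepsilon^2$ | Ménard et al. (2021) | Ridel and Cohen (2026) |

**Contribution.** We show that the answer depends on what the learner retains from the demonstrations.

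A learner that retains only an occupancy estimate must pay the full price of RFE. This holds even if the state marginals of the estimate are exact. Thus no better exploration or planning routine can improve the reduction of Xu et al.

A learner that retains consecutive states saves a factor $\sqrt S$, and cannot save more. Our algorithm, cross-fitted AIL (CF-AIL), achieves the saving in polynomial time with a number of demonstrations linear in $S$. For large $S$, its two datasets together have fewer samples than the transition function has entries.

## 2 Related Work

RFE was introduced by Jin et al. (2020). Its single-reward variant was studied by Zhang et al. (2020), Li et al. (2024), and Ridel and Cohen (2026). The quadratic lower bounds for RFE require success on all rewards at once, so they do not apply to one fixed expert.

Guarantees for imitation without action labels include those of Sun et al. (2019), Kidambi et al. (2021), and Moulin et al. (2025). These algorithms, like the model-based AIL of Li et al. (2025), interact after seeing the demonstrations. When exploration comes first, the best previous bound we know is the quadratic one obtained through RFE.

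We use several existing ideas. The square-root saving originates in distribution testing (Paninski, 2008; Daskalakis et al., 2018). Learning a discriminator on one sample and evaluating it on another is the principle of cross U-statistics (Kim and Ramdas, 2024). Our data-dependent norm plays the role of flattening in Diakonikolas and Kane (2016). The horizon analysis adapts the total-variance argument of Azar et al. (2017). The lower bounds use Paninski's perturbations and the waiting-state tree of Domingues et al. (2021).

## 3 Background

**Episodic Markov Decision Process.** The MDP has $S$ states, $A$ actions, horizon $H$, and an unknown initial distribution $\rho$. Its unknown next-state distribution at step $h$ is $P_{h,s,a}$. A Markov policy $\pi$ has occupancy measure $d_h^\pi(s,a)$ and transition rows $P^\pi_{h,s}=\sum_a\pi_h(a|s)P_{h,s,a}$.

**Imitation Learning.** As in Xu et al., the expert $\pi^E$ is deterministic and Markov. We write $d_h(s)$ for its state distribution and $P^E_{h,s}$ for its transition rows.

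Since actions are unobserved, tasks depend only on states. A task consists of rewards $r_h(s)\in[0,1]$ and continuation probabilities $\gamma_h(s)\in[0,1]$. Define
$$
V^\pi_{r,\gamma}=\mathbb E^\pi\Big[\sum_{h=1}^H r_h(s_h)\prod_{\ell<h}\gamma_\ell(s_\ell)\Big],\qquad
\operatorname{Gap}(\pi)=\sup_{r,\gamma}\big|V^{\pi^E}_{r,\gamma}-V^\pi_{r,\gamma}\big|.
$$
The usual *additive* tasks have $\gamma\equiv1$. Setting $\gamma_h(s)=0$ makes $s$ a failure state. The learner never observes the task.

**Explore-then-Imitate.** The MDP and expert are fixed. The learner explores adaptively for $n$ episodes with no information about the expert. It then receives $2m$ independent state trajectories of the expert, and outputs a policy without further interaction.

**Notation.** We write $\lesssim$ for inequality up to an absolute constant, $e_s$ for a coordinate vector, and $pf$ for $\mathbb E_pf$. Given a failure probability $\delta$, put
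$$
L=20\log(2SAHmn/\delta),\qquad N_0=4H^3L,\qquad R=HS.
$$

## 4 Warm-up: Imitation with Known Expert Transitions

We first give a one-step condition that suffices for imitation. Let $\mathcal E_h(f)=\sum_sd_h(s)\operatorname{Var}_{P^E_{h,s}}(f)$.

**Definition 1.** A Markov policy $\pi$ is *$(\lambda_h,\beta_h)$-matched* at step $h$ if, for all $f\in[0,1]^S$,
$$
\sum_sd_h(s)\,|(P^\pi_{h,s}-P^E_{h,s})f|\le\sqrt{\lambda_h(\mathcal E_h(f)+1/H)}+\beta_h.
$$

**Lemma 1.** Suppose this holds for every $h<H$, and let $\lambda=\sum_h\lambda_h$ and $\beta=\sum_h\beta_h$. Then $\operatorname{Gap}(\pi)\le3H(\sqrt\lambda+\lambda+\beta)$.

All proofs are in the appendices. As motivation, suppose the rows $P^E_{h,s}$ were known. With $N$ samples of an action, an identity test detects squared Hellinger distance $\widetilde O(\sqrt S/N)$ from the expert's row (Daskalakis et al., 2018). Estimating the row gives only $\widetilde O(S/N)$. This suggests playing the most-sampled action that passes the test.

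The obstacle is that learning all the expert's rows takes order $S^2$ demonstrations. With $m$ linear in $S$, a typical state has too few visits for any test at that state alone. Definition 1 uses the same $f$ at every state, which lets us pool the evidence.

## 5 Main Results: Imitation from State Trajectories

We collect data that cover every policy. We then treat state-action pairs in two ways, according to how well they are sampled relative to their importance for the expert.

### 5.1 Controlling Exploration Error

We use optimistic Q-learning with a bonus of order $1/t$, the scale used by Ménard et al. (2021). Following Jin et al. (2018), let $\omega_t=(H+1)/(H+t)$ and $\omega_t^i=\omega_i\prod_{j=i+1}^t(1-\omega_j)$.

Suppose $(h,s,a)$ was visited in episodes $k_1,\dots,k_t$ before episode $k$. Its index is $H$ if $t=0$, and otherwise
$$
I^k_h(s,a)=\min\Big\{H,\ \frac{2N_0}t+\Big(1+\frac1H\Big)\sum_{i=1}^t\omega_t^i\,\bar I^{k_i}_{h+1}(s^{k_i}_{h+1})\Big\}. \tag{1}
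$$
Here $\bar I_h^k(s)=\max_aI_h^k(s,a)$ and $\bar I^k_{H+1}=0$. The learner acts greedily. Let $N_h(s,a)$ be the final visit counts.

**Lemma 2.** With probability at least $1-\delta/2$, every policy $\pi$ satisfies
$$
\sum_{h,s,a}\frac{d^\pi_h(s,a)}{\max\{N_h(s,a),N_0\}}\lesssim\frac{HSAL}n.
$$

### 5.2 Controlling Error at Sparsely Sampled Pairs

Fix $h<H$ and omit it from the notation. Split the demonstrations into sets $\mathcal D_1,\mathcal D_2$ of size $m$. Let $q(s)$ be the empirical state distribution in $\mathcal D_1$. The step-$h$ transitions in $\mathcal D_1$ define a positive definite matrix $\Sigma$ through
$$
\|f\|^2=f^\top\Sigma f=\min_{c\in\mathbb R^S}\Big\{\frac1m\sum_{(s,s')\in\mathcal D_1}(f(s')-c(s))^2+\frac{\|c\|_2^2+\|f\|_2^2}R\Big\}. \tag{2}
$$
The dual norm is $\|v\|_*=(v^\top\Sigma^{-1}v)^{1/2}$.

Call $s$ *frequent* if $mq(s)\ge32L$. Call $z=(s,a)$ *eligible* if $s$ is frequent and $N(z)\ge N_0$. For eligible $z$, let $n_z$ be the largest power of two not exceeding $\min\{N(z)/2,\,mq(s)/32\}$, and set
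$$
w_z=\frac{q(s)}{n_z},\qquad u_z=Lw_z\le L\Big(\frac{4q(s)}{N(z)}+\frac{64}m\Big),\qquad v_z=q(s)(P_z-P^E_s). \tag{3}
$$
Thus $w_z$ is the mass represented by one sample. The unknown vector $v_z$ vanishes at *expert pairs* $z=(s,\pi^E(s))$.

Deal the observed successors of $z$ alternately into two lists. Deal the successors of $s$ in $\mathcal D_2$ cyclically into four lists. Their first $n_z$ entries form three batches $(X_i^b,Y_i^b)_{i\le n_z}$:

- For $b=1,2$, take $X^b$ from exploration list $b$ and $Y^b$ from expert list $b$.
- For $b=0$, take $X^0$ and $Y^0$ from the remaining two expert lists.

If a list is too short, the algorithm outputs an arbitrary policy. Define
$$
\zeta^b_{z,i}=w_z(e_{X_i^b}-e_{Y_i^b}),\qquad \hat v_z^b=\sum_i\zeta_{z,i}^b,\qquad
\operatorname{rad}^b_z(f)=\Big(L\sum_i\langle\zeta^b_{z,i},f\rangle^2\Big)^{1/2}+u_z\|f\|_\infty.
$$
Each pair proposes a discriminator $f_z=\Sigma^{-1}\hat v^1_z$. An eligible pair $z$ *survives* if
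$$
\|f_z\|\le16\Big[\Big(L\sum_i\|\zeta^0_{z,i}\|_*^2\Big)^{1/2}+u_z\sqrt R\Big],\qquad
\|f_z\|_\infty\le16\big(\sqrt{u_zR}+u_zR\big), \tag{4}
$$
and
$$
|\langle\hat v^2_z,f_{z'}\rangle|+\operatorname{rad}^2_z(f_{z'})\le28\operatorname{rad}^0_z(f_{z'})\quad\text{for every eligible }z'. \tag{5}
$$
Testing against the discriminators of *other* states detects small errors that point in a common direction.

A *weight vector* is a nonnegative vector $x$ on eligible pairs with $\sum_ax_{s,a}\le1$ for every $s$. We consider the accuracy levels
$$
\Delta=\Delta(W)=L\big(24\sqrt S\,W+128S/m\big),\qquad W\in\{1/n,2/n,4/n,\dots\},\qquad\Delta\le1/H. \tag{6}
$$
A weight vector $x$ is *$\Delta$-certified* if it is supported on survivors with $u_z\le\Delta/\sqrt S$, and
$$
\sum_zx_z\max\{u_z,\Delta/S\}\le\Delta/\sqrt S. \tag{7}
$$

If $m\ge30RL$, the next two lemmas hold with probability at least $1-\delta/2$, jointly for all steps and all levels in (6).

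**Lemma 3.** (a) Every eligible expert pair survives. (b) Every $\Delta$-certified $x$ satisfies $\sum_zx_z|\langle v_z,f\rangle|\lesssim L\sqrt\Delta\,\|f\|$ for all $f$.

### 5.3 Controlling Error at Densely Sampled Pairs

Constraint (7) allows total weight at most $\sqrt S$. At the remaining states, we match the empirical transitions jointly. Let $B(y)$ be the matrix whose row $s$ is $\sum_ay_{s,a}\hat v^1_{s,a}$.

A weight vector $y$ is *$\Delta$-balanced* if it is supported on pairs with $u_z\le\Delta/S$, and some $\mu\ge0$ with $\sum_s\mu_s\le1$ satisfies
$$
\begin{pmatrix}\operatorname{diag}(\mu)&B(y)\\B(y)^\top&500L^2\Delta\,\Sigma\end{pmatrix}\succeq0. \tag{8}
$$

**Lemma 4.** (a) The indicator of the eligible expert pairs with $u_z\le\Delta/S$ is $\Delta$-balanced. (b) For every $\Delta$-balanced $y$ and $f\in[0,1]^S$,
$$
\sum_s\Big|\sum_ay_{s,a}\langle v_{s,a},f\rangle\Big|\lesssim L\big(\sqrt\Delta\,\|f\|+\Delta\big).
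$$

### 5.4 CF-AIL: The Complete Algorithm

**Algorithm 1 (CF-AIL).**

1. Explore for $n$ episodes using (1), and then receive the demonstrations.
2. For each $h<H$, determine the survivors by (4) and (5).
3. For each $h<H$, find the smallest $W$ in (6) that admits a certified $x$ and a balanced $y$ such that $x+y$ is a weight vector and
$$
\sum_sq(s)\Big(1-\sum_a(x_{s,a}+y_{s,a})\Big)\le3N_0W+32LS/m. \tag{9}
$$
4. Let $\hat\pi_h(\cdot|s)$ give probability $x_{s,a}+y_{s,a}$ to action $a$, and assign any remaining probability arbitrarily. If no $W$ is feasible, choose $\hat\pi_h$ arbitrarily.

Step 3 solves $O(H\log n)$ semidefinite feasibility problems of polynomial size. Solving them to inverse-polynomial accuracy changes only constants, so the algorithm runs in polynomial time.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. If
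$$
m\ge C\,\frac{H^3SL^3}{\varepsilon^2},\qquad
n\ge C\Big(\frac{H^3S^{3/2}AL^4}{\varepsilon^2}+\frac{H^5SAL^2}\varepsilon\Big),
$$
then CF-AIL satisfies $\operatorname{Gap}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.

**Remark 1.** The first term in $n$ dominates when $\varepsilon\le\sqrt S/H^2$. One exploration dataset serves any $M$ experts fixed independently of it, after replacing $\delta$ by $\delta/M$.

## 6 Lower Bounds

In this section, $C$ and $c$ are suitable positive absolute constants, and we assume
$$
A\ge2,\qquad S\ge C\log(HA),\qquad H\ge C\log S,\qquad0<\varepsilon\le H/192.
$$
An explore-then-imitate learner *succeeds* if, for each MDP, expert and task, it achieves $V^{\pi^E}-V^{\hat\pi}\le\varepsilon$ with probability at least $3/4$. Its output may be randomized and history-dependent. In all our hard instances the expert is optimal.

**Theorem 2.** (a) A successful learner needs $n\ge cH^3S^{3/2}A/\varepsilon^2$, even for additive tasks and given the exact law of the expert's state trajectory.

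(b) A successful learner needs $m\ge cH^3S/\varepsilon^2$, even if it knows $P$. For additive tasks alone, it needs $m\ge cH^2S/\varepsilon^2$.

In the range of Remark 1, CF-AIL is therefore optimal in both resources simultaneously, up to logarithms.

We next consider the information used by the reduction of Xu et al. After exploring, the learner receives only an estimate $\tilde d$ with $\sum_h\|\tilde d_h-d_h^{\pi^E}\|_1\le\varepsilon_{\rm EST}$. It must succeed for every such estimate.

**Theorem 3.** If $\varepsilon_{\rm EST}\ge48\varepsilon/H$, a successful learner needs $n\ge cH^3S^2A/\varepsilon^2$. This holds for additive tasks, even when $\tilde d$ is fixed before exploration and all its state marginals are exact.

**Remark 2.** Proposition 1 of Xu et al., combined with RF-Express, gives gap $2\varepsilon_{\rm EST}+\varepsilon/2$ from $\widetilde O(H^3S^2A/\varepsilon^2)$ episodes for $\varepsilon<1$. Their reduction is thus optimal whenever $48\varepsilon/H\le\varepsilon_{\rm EST}\le\varepsilon/4$.

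The threshold on $\varepsilon_{\rm EST}$ is also sharp up to a constant. If $\arg\max_a\tilde d_h(s,a)$ is not the expert's action, then $s$ contributes at least $d_h(s)$ to the estimation error. Playing this action therefore has gap at most $H\varepsilon_{\rm EST}$, so no exploration is needed when $\varepsilon_{\rm EST}\le\varepsilon/H$.

Theorem 3 does not restrict learners that use the trajectories themselves.

## 7 Conclusion

For a learner that explores first, occupancy matching is as hard as reward-free exploration. Imitation from state trajectories is strictly easier: its cost is the geometric mean of the costs of preparing for one reward and for all rewards.

Three questions remain open. For additive tasks alone, our demonstration bounds differ by a factor $H$. The term $H^5SA/\varepsilon$ may be removable. Finally, our tests use the fact that one action reproduces each expert transition, so stochastic experts need a further argument.

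## Appendix A. Concentration Inequalities

We use the martingale Chernoff bound, Bernstein's inequality in Hilbert space (Pinelis, 1994), and the matrix Chernoff bound (Tropp, 2012), in the following forms.

**Lemma 5.** Let $t>0$, and let all sums be finite.

(a) Let $\xi_i\in[0,M]$ be adapted, with conditional means $\bar\xi_i$, and let $\theta\in(0,1]$. Each of the following has probability at least $1-e^{-t}$:
$$
\sum\bar\xi_i\le(1+\theta)\sum\xi_i+2Mt/\theta,\qquad\sum\xi_i\le2\sum\bar\xi_i+Mt.
$$

(b) Let $\xi_i$ be independent vectors in a Euclidean space, with $|\xi_i|\le M$. With probability at least $1-2e^{-t}$,
$$
\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|\le\Big(2t\sum\mathbb E|\xi_i|^2\Big)^{1/2}+2Mt.
$$

(c) Let $Z$ be a sum of independent $k\times k$ positive semidefinite matrices, each of norm at most $M$. With probability at least $1-2ke^{-t}$,
$$
\lambda_{\min}(Z)\ge0.6\,\lambda_{\min}(\mathbb EZ)-Mt,\qquad\lambda_{\max}(Z)\le2\lambda_{\max}(\mathbb EZ)+Mt.
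$$

## Appendix B. Proof of Results in Section 4

**Proof of Lemma 1.** Fix a task and a step $t$. Set $F_t=r_t$, and for $h<t$ define
$$
G_h(s)=P^\pi_{h,s}F_{h+1},\qquad F_h=\gamma_hG_h,\qquad\psi_h(s)=(P^\pi_{h,s}-P^E_{h,s})F_{h+1}.
$$
Then $0\le F_h\le G_h\le1$. All expectations below are under the expert. Put $\Psi=\sum_{h<t}\mathbb E|\psi_h(s_h)|$.

The quantity $\mathbb E[F_h(s_h)\prod_{\ell<h}\gamma_\ell(s_\ell)]$ equals the step-$t$ contribution to $V^\pi$ when $h=1$, and to $V^{\pi^E}$ when $h=t$. Consecutive values differ by at most $\mathbb E|\psi_h(s_h)|$. Hence the two contributions differ by at most $\Psi$.

Next,
$$
\begin{aligned}
\mathcal E_h(F_{h+1})&\le\mathbb E(F_{h+1}(s_{h+1})-G_h(s_h))^2\\
&=\mathbb EF_{h+1}^2-\mathbb EG_h^2+2\mathbb E[G_h\psi_h]\\
&\le\mathbb EF_{h+1}^2-\mathbb EF_h^2+2\mathbb E|\psi_h|.
\end{aligned}
$$
These bounds sum to at most $1+2\Psi$. Definition 1 and Cauchy–Schwarz give
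$$
\Psi\le\sqrt{\lambda(2+2\Psi)}+\beta\le\sqrt{2\lambda}+\lambda+\Psi/2+\beta.
$$
Thus $\Psi\le3(\sqrt\lambda+\lambda+\beta)$. Summing over $t$ completes the proof. ∎

## Appendix C. Proof of Results in Section 5

### C.1 Proof of Lemma 2

The weights satisfy $\sum_{i\le t}\omega_t^i=1$, $\omega_t^i\le2H/t$, and $\sum_{t\ge i}\omega_t^i=1+1/H$ (Jin et al., 2018, Section 4 and Lemma 4.1).

For each $(h,s,a,t)$, apply Lemma 5(a) along the first $t$ visits, with $\theta=1/H$, $M=2H^2/t$ and confidence parameter $L$. Visits that never occur contribute zero. With probability at least $1-HSAn\,e^{-L}$, whenever $t$ visits occur,
$$
\sum_i\omega_t^iP_{h,s,a}\bar I^{k_i}_{h+1}\le\Big(1+\frac1H\Big)\sum_i\omega_t^i\bar I^{k_i}_{h+1}(s_{h+1}^{k_i})+\frac{N_0}t.
$$

Consider the reward $N_0/\max\{N_h(s,a),N_0\}$. It is at most $1$, and at most $N_0/t$ for every earlier count $t$. Backward induction using (1) shows that every $I^k_h$ dominates the optimal action-value function of this reward. The induction is pathwise, so the reward may depend on the final counts. Let $V^*$ be its optimal value.

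Put $\Gamma_h=\sum_k\bar I^k_h(s_h^k)$. Summing (1) along the greedy actions gives
$$
\Gamma_h\le HSA+2N_0SA(1+\log n)+(1+1/H)^2\Gamma_{h+1}.
$$
Hence $\Gamma_1\lesssim HSAN_0L$. By Lemma 5(a), with probability at least $1-e^{-L}$,
$$
nV^*\le\sum_k\rho\bar I_1^k\le2\Gamma_1+2HL.
$$
Dividing by $nN_0$ proves the lemma. ∎

### C.2 Preliminaries for Lemmas 3 and 4

Generate the exploration data from independent infinite lists of successors, one per $(h,s,a)$, with each visit reading the next entry. Generate $\mathcal D_2$ from separate lists. This leaves the law of the data unchanged.

We establish each concentration event for *all* possible sample sizes $n_z\le m$. It then holds for the adaptively determined sizes. Unless stated otherwise, Lemma 5 is applied with $t=L$. By the choice of $L$, the union bounds in C.2–C.4 have total failure probability at most $\delta/2$.

**Counts.** By Lemma 5(a), the count $X$ of a state $s$ in either half of the demonstrations satisfies $md(s)\le2X+2L$ and $X\le2md(s)+L$. Therefore
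$$
q(s)/3\le d(s)\le3q(s)\ \text{ for frequent }s,\qquad d(s)\le66L/m\ \text{ otherwise}. \tag{10}
$$
A frequent state occurs at least $mq(s)/6-L\ge mq(s)/8\ge4n_z$ times in $\mathcal D_2$. So the lists are long enough.

**The norm.** View the expression minimized in (2) as a quadratic form in $(c,f)$. Its expectation dominates $I/R$. After normalization by that expectation, it is a sum of $m$ independent positive semidefinite matrices of norm at most $3R/m$. Since $m\ge30RL$, Lemma 5(c) puts the form within a factor two of its expectation. Consequently,
$$
\mathcal E(f)\le2\|f\|^2\ \text{ for all }f,\qquad\|f\|^2\le2\mathcal E(f)+4/H\ \text{ for }f\in[0,1]^S. \tag{11}
$$
The second bound uses $c(s)=P^E_sf$.

We also have
$$
\|f\|_\infty\le\sqrt R\,\|f\|,\qquad\|e_s\|_*\le\sqrt R,\qquad\|f^2\|\le2\|f\|_\infty\|f\|. \tag{12}
$$
The first two bounds follow from $\Sigma\succeq I/R$. For the third, the minimizer $c$ in (2) is a shrunken average of values of $f$, so $\|c\|_\infty\le\|f\|_\infty$. Substituting $c^2$ in the definition of $\|f^2\|$ gives the claim.

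**Second moments.** From now on, condition on $\mathcal D_1$. For frequent $s$ and $z=(s,a)$, take independent $X\sim P_z$ and $Y,Y'\sim P^E_s$. Define
$$
Q_z(f)=q(s)\mathbb E(f(X)-f(Y))^2,\quad Q^E_s(f)=q(s)\mathbb E(f(Y')-f(Y))^2,\quad\kappa_s=q(s)\mathbb E\|e_{Y'}-e_Y\|_*^2.
$$
Set $Q_s^E$ and $\kappa_s$ to zero at other states. Then
$$
\sum_sQ_s^E(f)\le12\|f\|^2,\qquad\sum_s\kappa_s\le12S. \tag{13}
$$
The first bound follows from (10) and (11). The second follows by summing the first over a basis that is orthonormal for $\|\cdot\|$.

Expanding around $P_s^Ef$ gives the identity
$$
Q_z(f)=Q_s^E(f)+\langle v_z,f^2\rangle-2(P^E_sf)\langle v_z,f\rangle. \tag{14}
$$

**Single pairs.** For $b=1,2$, let $\overline{\operatorname{rad}}{}^b_z(f)=\sqrt{u_zQ_z(f)}+u_z\|f\|_\infty$. For $b=0$, use $Q^E_s$ in place of $Q_z$.

Suppose $f$ is independent of batch $b$. Since $|\langle\zeta^b_{z,i},f\rangle|\le2w_z\|f\|_\infty$, Lemma 5(a) applied to the squares and Lemma 5(b) give
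$$
\tfrac14\overline{\operatorname{rad}}{}^b_z(f)\le\operatorname{rad}^b_z(f)\le3\,\overline{\operatorname{rad}}{}^b_z(f),\qquad
|\langle\hat v^b_z-\mathbb E\hat v_z^b,f\rangle|\le4\,\overline{\operatorname{rad}}{}^b_z(f). \tag{15}
$$
Here $\mathbb E\hat v_z^b=v_z$ for $b=1,2$. We require (15) for $b\in\{0,2\}$ with every $f_{z'}$, and for $b=1$ with every $\Sigma^{-1}e_{s'}$. These are $O((SAm)^2)$ events per step.

The same argument applies to the vectors $\zeta^b_{z,i}$, whose dual norms are at most $2w_z\sqrt R$. The square bracket in (4) therefore lies between $1/4$ and $3$ times $\sqrt{u_z\kappa_s}+u_z\sqrt R$. Also, every expert pair satisfies
$$
\|f_z\|=\|\hat v_z^1\|_*\le4\big(\sqrt{u_z\kappa_s}+u_z\sqrt R\big). \tag{16}
$$

### C.3 Proof of Lemma 3

**(a)** For an expert pair, $v_z=0$ and $Q_z=Q_s^E$. Hence (5) follows from (15), and the first test in (4) follows from (16).

For the second test, write $f_z(s')=\langle\hat v_z^1,g\rangle$ with $g=\Sigma^{-1}e_{s'}$. By (12), $\|g\|\le\sqrt R$ and $\|g\|_\infty\le R$. Then (13) and (15) give $|f_z(s')|\le4(\sqrt{12u_zR}+u_zR)$, as required.

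**(b)** By (4), (5) and the estimates of C.2, each survivor satisfies
$$
\|f_z\|\lesssim\sqrt{u_z\kappa_s}+u_z\sqrt R,\qquad
|\langle v_z,f_{z'}\rangle|\lesssim\sqrt{u_zQ_s^E(f_{z'})}+u_z\|f_{z'}\|_\infty. \tag{17}
$$
Put $U=\Delta/\sqrt S$. Since $H\Delta\le1$,
$$
U\le\Delta,\qquad U\sqrt R\le\sqrt\Delta. \tag{18}
$$

Call a set of pairs with distinct states a *selection*. First let $x$ be the indicator of a selection $\tau$. By (7), $|\tau|\le\sqrt S$ and $\sum_{z\in\tau}u_z\le U$.

Order $\tau$ by decreasing $u_z$, and split it into at most $L$ blocks with ranks in $[2^i,2^{i+1})$. Every block $\sigma$ satisfies $|\sigma|\max_{z\in\sigma}u_z\le U$. It suffices to prove
$$
\eta:=\sup_{\|f\|\le1}\sum_{z\in\sigma}|\langle v_z,f\rangle|\lesssim\sqrt\Delta.
$$

Choose signs $\epsilon_z$ so that $v=\sum_{z\in\sigma}\epsilon_zv_z$ has $\|v\|_*=\eta$. Let $g=\Sigma^{-1}v$, so $\|g\|=\eta$. Then
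$$
\eta^2=\sum_{z'\in\sigma}\epsilon_{z'}\langle v,f_{z'}\rangle-\sum_{z\in\sigma}\epsilon_z\langle\hat v_z^1-v_z,g\rangle. \tag{19}
$$

By (4), (13), (17) and Cauchy–Schwarz, the first sum is at most a constant times
$$
\sqrt U\sum_{z'\in\sigma}\|f_{z'}\|+U\sum_{z'\in\sigma}\|f_{z'}\|_\infty
\lesssim\sqrt U\big(\sqrt{US}+U\sqrt R\big)+U\big(\sqrt{\Delta R}+UR\big)\le4\Delta.
$$
Here we used $|\sigma|U\le\Delta$ and (18).

For the second sum, note that the signs and $g$ are determined by $\sigma$, and that samples at distinct states are independent. Apply Lemma 5(b) with $t=L|\sigma|$. Take a union bound over the at most $(SAm)^k$ choices of $k$ pairs and their sample sizes, for every $k\ge1$. The absolute value of the second sum is then at most
$$
\Big(2U\sum_{z\in\sigma}Q_z(g)\Big)^{1/2}+4U\|g\|_\infty.
$$
By (12)–(14), $\sum_{z\in\sigma}Q_z(g)\le12\eta^2+4\sqrt R\,\eta^3$. Substituting in (19) and using (18),
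$$
\eta^2\lesssim\Delta+\sqrt\Delta\,\eta+\Delta^{1/4}\eta^{3/2}.
$$
This forces $\eta\lesssim\sqrt\Delta$.

Finally, consider fractional $x$. The certified vectors form a product of simplices cut by the single halfspace (7). Every vertex of this polytope lies on an edge of the product. The endpoints of that edge are selections differing at one state, and at least one endpoint satisfies (7). So each vertex is dominated coordinatewise by a certified selection plus one certified pair. Since $\sum_zx_z|\langle v_z,f\rangle|$ is linear and nondecreasing in $x$, the bound extends at the cost of a factor two. ∎

### C.4 Proof of Lemma 4

**(a)** Fix $\Delta$ and a sample size $2^j\le m$. Consider the frequent states with $Lq(s)2^{-j}\le\Delta/S$. Using this sample size, define
$$
\phi_s=\Sigma^{-1/2}\hat v^1_{s,\pi^E(s)}/\sqrt{1+\kappa_s}.
$$
These vectors are independent. By (13), $\sum_s\mathbb E\phi_s\phi_s^\top\preceq12\Delta I/(LS)$.

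Since $u_zR\le H\Delta\le1$, inequality (16) gives $\|\phi_s\|_2^2\le32\Delta/S$. Replace $\phi_s$ by zero whenever this bound fails. This preserves independence, decreases the second moments, and changes nothing on the event (16). Lemma 5(c) now yields
$$
\sum_s\phi_s\phi_s^\top\preceq34L\Delta I/S.
$$

Take a union bound over $j$ and $\Delta$, and add these inequalities over the at most $L$ values of $j$. The resulting sum contains the term for the realized sample size of each pair in (a). Thus, for the indicator $y$ in (a) and $\mu_s=(1+\kappa_s)/(13S)$,
$$
B(y)^\top\operatorname{diag}(\mu)^{-1}B(y)\preceq442L^2\Delta\,\Sigma.
$$
By (13), $\sum_s\mu_s\le1$. Taking a Schur complement gives (8).

**(b)** Apply Lemma 5(b) with $t=LS$ to every selection, choice of sample sizes and signs, and $f\in\{0,1/m,\dots,1\}^S$. There are at most $(1+2Am)^S(m+1)^S\le e^{LS/2}$ choices. It follows that, for every selection $\tau$ with all $u_z\le\Delta/S$ and every $f\in[0,1]^S$,
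$$
\sum_{z\in\tau}|\langle\hat v_z^1-v_z,f\rangle|\le\Big(2\Delta\sum_{z\in\tau}Q_z(f)\Big)^{1/2}+8\Delta. \tag{20}
$$
Indeed, on the grid the last term is $4\Delta$. Rounding $f$ down changes the left side by at most $2/m$, and changes $(\sum Q_z(f))^{1/2}$ by at most $1/m$. Both changes are absorbed because $1/m\le\Delta\le1$.

Let $\operatorname{Err}(f)$ be the left side of the claim in (b). Applying (8) to sign vectors gives $\|B(y)f\|_1\le L\sqrt{500\Delta}\,\|f\|$.

Draw a random selection that contains each $z$ with probability $y_z$, and average (20). By Jensen's inequality,
$$
\operatorname{Err}(f)\le L\sqrt{500\Delta}\,\|f\|+\Big(2\Delta\sum_zy_zQ_z(f)\Big)^{1/2}+8\Delta. \tag{21}
$$

Let $\Lambda=\sup_{f\in[0,1]^S}\operatorname{Err}(f)/(\|f\|+\sqrt\Delta)$, which is finite. By (12)–(14),
$$
\sum_zy_zQ_z(f)\le12\|f\|^2+\operatorname{Err}(f^2)+2\operatorname{Err}(f)\le12\|f\|^2+4\Lambda\big(\|f\|+\sqrt\Delta\big).
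$$
Substitute this in (21) and divide by $\|f\|+\sqrt\Delta$. We obtain $\Lambda\lesssim L\sqrt\Delta+\Delta^{1/4}\sqrt\Lambda$, and hence $\Lambda\lesssim L\sqrt\Delta$. ∎

### C.5 Proof of Theorem 1

Work on the events of Lemma 2 and C.2–C.4. Define
$$
W_h=\sum_s\frac{d_h(s)}{\max\{N_h(s,\pi_h^E(s)),N_0\}}.
$$
Since $n\ge N_0$, we have $W_h\ge1/n$. Lemma 2 gives $\sum_hW_h\lesssim HSAL/n$. For large enough $C$, the assumptions imply $\Delta(2W_h)\le1/H$. So (6) contains some $W\in[W_h,2W_h]$.

**This value is feasible.** Let $y$ indicate the eligible expert pairs with $u_z\le\Delta/S$, and let $x$ indicate the other eligible expert pairs. Lemma 4(a) shows that $y$ is balanced.

A pair in $x$ has $u_z>128L/m$. By (3) and (10), it satisfies $u_z\le24Ld(s)/N(z)$. Hence $\sum_zx_zu_z\le24LW\le\Delta/\sqrt S$, and $x$ is certified by Lemma 3(a).

The uncovered states are either infrequent or have an expert action with fewer than $N_0$ visits. Their total $q$-mass is at most $32LS/m+3N_0W$, which verifies (9).

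**The output is accurate.** The algorithm therefore chooses a value at most $2W_h$. Write $\Delta_h=\Delta(2W_h)$. Lemmas 3(b) and 4(b), together with (9) and (10), give for all $f\in[0,1]^S$
$$
\sum_sd_h(s)|(P^{\hat\pi}_{h,s}-P^E_{h,s})f|\lesssim L\sqrt{\Delta_h}\,\|f\|+L\Delta_h+N_0W_h.
$$
By (11), Lemma 1 applies with
$$
\lambda\lesssim\frac{HS^{3/2}AL^4}n+\frac{HSL^3}m,\qquad\beta\lesssim\lambda+\frac{H^4SAL^2}n.
$$
For large enough $C$, we conclude that $3H(\sqrt\lambda+\lambda+\beta)\le\varepsilon$. ∎

## Appendix D. Proof of Results in Section 6

### D.1 The Common Construction

Let $\alpha=48\varepsilon/H\le1/4$ and $h_0=\lfloor H/4\rfloor$. Let $D$ be the largest power of two not exceeding $S/8$. We use $6D+1\le S$ states:

- a waiting state and a binary tree with $D$ leaves;
- $D$ absorbing *tag* states;
- $2D$ absorbing *outcome* states $(i,\pm1)$, for $i\in[D]$;
- $D$ *switch* states and one spare absorbing state.

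An episode begins in the waiting state. Action 1 stays there, and the other actions enter the root. Entry is forced at step $h_0$. In the tree, action 1 goes left and the others go right.

An *arm* is a triple of departure step, leaf and action at the leaf. Each episode pulls at most one arm. Since $H\ge C\log S$, every episode is absorbed by step $H/2$.

An arm of type $(T,\theta)$ has $T\subset[D]$, $|T|=D/2$, and $\theta\in\{0,\pm1\}^D$. It leads to each tag in $T$ with probability $1/D$, and to $(i,\pm1)$ with probability $(1\pm\alpha\theta_i)/(4D)$.

For $\theta\in\{\pm1\}^D$, the additive task $(T,\theta)$ pays one at each step $h>H/2$ on the tags in $T$ and on the states $(i,-\theta_i)$. An arm of type $(T',\theta')$ reaches a rewarded state with probability
$$
\frac{|T\cap T'|}D+\frac14\Big(1-\frac{\alpha\langle\theta,\theta'\rangle}D\Big). \tag{22}
$$

**Tags.** Fix at least $HDA$ sets $T_j$ of size $D/2$ with pairwise intersections at most $3D/8$. To obtain them, greedily choose binary words of length $D/2$ at pairwise distance at least $D/8$. Hoeffding's bound on Hamming balls gives at least $e^{D/16}\ge HDA$ words. Let each bit select one tag from a pair.

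By (22), an arm with the wrong tag set is rewarded with probability at most
$$
5/8+\alpha/4\le3/4-\alpha/4. \tag{23}
$$

**Removing adaptivity.** We will form $K$ groups of arms with independent random parameters. The expert uses a group $j^*$ that is uniform and independent of the MDP. The information about the expert given to the learner will depend only on $j^*$.

Put $N=\lfloor10n/K\rfloor$. Exploration is independent of $j^*$, so Markov's inequality shows that this group is pulled more than $N$ times with probability at most $0.1$.

Consider an observer who knows $j^*$, the parameters of all other groups, and $N$ independent outcomes of each arm in group $j^*$. The observer can simulate the learner, and outputs an arbitrary policy if these samples run out. The two outputs can be coupled to agree with probability at least $0.9$.

### D.2 Proof of Theorem 2(a)

Pair the actions at each departure step and leaf. Send a leftover action to the unrewarded spare state. This gives $K=h_0D\lfloor A/2\rfloor$ groups.

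The two arms of group $j$ have types $(T_j,0)$ and $(T_j,\theta_j)$ in uniformly random order, with $\theta_j$ uniform on $\{\pm1\}^D$. The expert pulls the arm $(T_{j^*},0)$, and the task is $(T_{j^*},\theta_{j^*})$. The law of the expert's state trajectory depends only on $j^*$.

By (22) and (23), the expert's arm is rewarded with probability $3/4$, and every other arm with probability at most $3/4-\alpha/4$. A policy that pulls the expert's arm with probability $p$ loses at least $H\alpha(1-p)/8=6\varepsilon(1-p)$. An $\varepsilon$-good policy thus has $p\ge5/6$, and reveals the order of the two arms.

Let $\mathbb P_0$ be the law of $N$ outcomes of $(T,0)$. Let $\mathbb P_1$ be the corresponding law for $(T,\theta)$, averaged over uniform $\theta$. For independent uniform $\theta,\theta'$,
$$
1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\Big(1+\frac{\alpha^2\langle\theta,\theta'\rangle}{2D}\Big)^N
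\le\cosh^D\Big(\frac{N\alpha^2}{2D}\Big)\le\exp\Big(\frac{N^2\alpha^4}{8D}\Big).
$$

Suppose $n\le K\sqrt D/(100\alpha^2)$. Then $\chi^2\le e^{1/800}-1$, and
$$
\operatorname{TV}(\mathbb P_0\otimes\mathbb P_1,\mathbb P_1\otimes\mathbb P_0)\le2\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{\chi^2}<0.04.
$$
The observer identifies the order with probability at most $0.52$. Averaged over the instances, the learner is therefore $\varepsilon$-good with probability at most $0.62<3/4$. Since $K\sqrt D/\alpha^2\gtrsim H^3S^{3/2}A/\varepsilon^2$, the claim follows. ∎

### D.3 Proof of Theorem 3

The idea is that the expert uses rarely visited switches to cancel the perturbation of its arm. Its marginals then hide a vector that the learner has to estimate.

Each arm is now its own group, so $K=h_0DA$. Arm $j$ has type $(T_j,\theta_j)$, with $\theta_j$ uniform on $\{\pm1\}^D$.

Modify every transition into a leaf so that, with probability $p=\alpha/(2+\alpha)$, it leads to a uniformly random switch instead. At switch $i$, action 1 leads to $(i,+1)$ and the other actions lead to $(i,-1)$.

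Write $\theta=\theta_{j^*}$. The expert heads for arm $j^*$, moves from switch $i$ to $(i,-\theta_i)$, and plays action 1 once absorbed. The task is $(T_{j^*},\theta)$. Our choice of $p$ ensures
$$
\frac{(1-p)(1+\alpha)}{4D}=\frac{(1-p)(1-\alpha)}{4D}+\frac pD.
$$
So the expert reaches all outcome states equally often, and its state marginals depend only on $j^*$.

Let $\tilde d$ be the expert's occupancy measure with all mass at the switches reassigned to action 1. This estimate depends only on $j^*$ and has exact state marginals. Its error is at most $2p\le48\varepsilon/H$.

By (22) and (23), no arm is better than $j^*$. Let $\ell$ be the average over $i$ of the probability that the output policy, on reaching switch $i$, moves to $(i,\theta_i)$. The policy loses at least $Hp\ell/2\ge10\varepsilon\ell$. A successful learner must therefore have
$$
\mathbb E\ell\le\tfrac34\cdot0.1+\tfrac14=0.325. \tag{24}
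$$

Flipping $\theta_i$ changes the law of one outcome by KL divergence
$$
\frac\alpha{2D}\log\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha^2}D.
$$
Suppose $n\le KD/(1000\alpha^2)$. For $N$ outcomes the divergence is then at most $0.02$, so Pinsker's inequality bounds the total variation by $0.1$.

The observer therefore guesses each $\theta_i$ incorrectly with probability at least $0.45$. The coupling in D.1 gives $\mathbb E\ell\ge0.35$, contradicting (24). Since $KD/\alpha^2\gtrsim H^3S^2A/\varepsilon^2$, the theorem follows. ∎

### D.4 Proof of Theorem 2(b)

Here the transitions are known and the tree is unused. At step $h\le h_0$, the waiting state moves to a uniformly random switch with probability $1/(h_0-h+1)$, regardless of the action. The pair $(h,i)$ of departure step and switch is then uniform on $[h_0]\times[D]$.

At switch $i$, an action chooses a sign $\sigma$. It leads to $(i,\sigma)$ with probability $(1+\alpha)/2$, and to $(i,-\sigma)$ otherwise. Outcome states now lead to the spare state, which pays one at each step after $H/2$.

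The expert chooses independent uniform signs $\theta_{h,i}$. The task makes $(i,-\theta_{h,i})$ a failure state at step $h+2$. A policy that chooses the wrong sign with average probability $\ell$ loses at least $H\alpha\ell/2=24\varepsilon\ell$. So success again implies (24).

Flipping one sign changes the law of a demonstration by KL divergence at most $3\alpha^2/(h_0D)$. If $2m\le h_0D/(150\alpha^2)$, the total divergence is at most $0.02$. Pinsker's inequality then gives $\mathbb E\ell\ge0.45$, a contradiction. Hence $m\gtrsim H^3S/\varepsilon^2$.

For additive tasks, take $h_0=1$, keep the outcome states absorbing, and reward $(i,\theta_{1,i})$ after step $H/2$. The same calculation gives $m\gtrsim H^2S/\varepsilon^2$. ∎
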